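\documentclass[12pt]{extarticle}
\usepackage{amsmath, amsthm, amssymb, hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dtr}{d_{\rm tr}}
\newcommand{\lin}{{\rm lin}}
\newcommand{\St}{{\rm St}}
\newcommand{\poly}{{\rm poly}}
\DeclareMathOperator{\tdet}{tdet}
\DeclareMathOperator{\rk}{rk}

\title{\textbf{The Proportion of Variance Guaranteed by\\ Tropical Principal Component Analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical principal component analysis comes with a guarantee: discarding a given fraction of the dimensions loses at most that fraction of the variance. We ask for the corresponding guarantee for the two tropical analogues introduced by Yoshida, Zhang and Zhang in $\RR^e/\RR\one$, and we show that it is exactly the value of a finite game on matroids or on set systems. For Stiefel tropical linear spaces of small codimension $c$, the worst-case unexplained proportion is asymptotic to $H_c/\ln e$, where $H_c$ is the harmonic number. For larger $c$ it follows a staircase, tending to $1/q$ whenever $c^q\ll e\ll c^{q+1}$. For $\sqrt e\ll c\ll e$, the guaranteed explained proportion is only $\exp(-(\frac14+o(1))c^2/e)$. For tropical polytopes with $e-c$ vertices and $c\ll e$, it is asymptotic to $2^{-c}$. We also construct nested components attaining the worst-case bounds up to a constant factor, and we treat samples of phylogenetic trees.
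\end{abstract}

\section{Introduction}

Principal component analysis (PCA) replaces a data set in a Euclidean space by its projection onto a best-fit affine subspace. Its quality is measured by comparing the residual with the total variance, which is the residual of a best-fit point. If the space has dimension $e-1$ and the subspace has codimension $c$, this ratio never exceeds $c/(e-1)$, and isotropic data attain the bound. If distances are summed without squaring, a random subspace through a best-fit point gives the bound $\sqrt{c/(e-1)}$. In either case, any $o(e)$ dimensions can be discarded at negligible cost. Throughout, $e$ denotes a positive integer, and the exponential function is written $\exp$.

Yoshida, Zhang and Zhang \cite{YZZ} proposed two versions of PCA for samples in the tropical projective torus $\RR^e/\RR\one$. One fits a Stiefel tropical linear space of dimension $s-1$, and the other fits a tropical polytope with $s$ vertices. Both minimize a sum of tropical distances, and both reduce to a tropical Fermat--Weber point when $s=1$. They also defined a tropical proportion of variance and reported its values on phylogenetic data.

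In this paper we ask how much tropical PCA is \emph{guaranteed} to explain. Put $c=e-s$, and let $\rho_\St(e,c)$ and $\rho_\poly(e,c)$ be the suprema, over all samples, of the ratio between the best-fit residual and the Fermat--Weber sum. We know of no earlier work on these constants. They turn out to behave very differently from their classical counterpart. With $H_c=1+\frac12+\dots+\frac1c$, and with $a\ll b$ meaning $a/b\to0$, we obtain the following as $e\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
model & range & worst unexplained proportion\\
\hline
Stiefel space & $\ln c\ll\ln e$ & $(1+o(1))\,H_c/\ln e$\\
& $c^q\ll e\ll c^{q+1}$, $q\in\mathbb N$ fixed & $1/q+o(1)$\\
& $\sqrt e\ll c\ll e$ & $1-\exp\bigl(-(\frac14+o(1))\,c^2/e\bigr)$\\
& $s\ge2$ fixed & $1-2^{-e+O(\log e)}$\\
polytope & $c\ll e$ & $1-(1+o(1))\,2^{-c}$\\
\hline
\end{tabular}
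\end{center}

Section \ref{sec:basics} collects the background on tropical linear spaces and matroids. In Section \ref{sec:game} we prove that each constant is exactly the value of a finite zero-sum game. The key point is that a tropical linear space or polytope looks like a fan at all but boundedly many scales.

We analyze the game for linear spaces in Section \ref{sec:linear}. Our upper bounds use only Stiefel spaces, while our lower bounds hold against all tropical linear spaces. We also construct a single flag of Stiefel spaces which meets the worst-case bound in every codimension, up to an absolute constant. Section \ref{sec:poly} treats tropical polytopes, and Section \ref{sec:trees} treats samples of equidistant trees. We compare our results with earlier work in Section \ref{sec:discussion}.

\section{Tropical basics}\label{sec:basics}

We use the max-plus convention, and we refer to \cite{MS} for tropical geometry and to \cite{Ox} for matroids. Fix $e\ge3$ and positive integers $s,c$ with $s+c=e$. For $x,y\in\RR^e/\RR\one$ put
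\[
\|x\|=\max_i x_i-\min_i x_i,\qquad \dtr(x,y)=\|x-y\|.
\]
The indicator vector of $S\subseteq[e]$ is $\one_S$. The \emph{tropical polytope} with vertices $v^{(1)},\dots,v^{(s)}\in\RR^e/\RR\one$, not necessarily distinct, consists of the coordinatewise maxima $\max_k(a_k\one+v^{(k)})$ with $a_k\in\RR$.

\subsection{Tropical linear spaces}

A \emph{tropical Pl\"ucker vector} of rank $s$ is a map $p:\binom{[e]}s\to\RR\cup\{-\infty\}$, not identically $-\infty$, with the exchange property of \cite{DW}: for all $B,B'$ and $i\in B\setminus B'$, some $j\in B'\setminus B$ satisfies
\begin{equation}\label{eq:exchange}
p(B)+p(B')\le p(B-i+j)+p(B'-j+i).
\end{equation}
Its \emph{tropical linear space} $L_p$ is the set of $x\in\RR^e/\RR\one$ such that, for each $(s+1)$-set $\tau$, the largest of the numbers
\begin{equation}\label{eq:terms}
p(\tau-i)+x_i,\qquad i\in\tau,
\end{equation}
occurs at least twice. When nonempty, $L_p$ has codimension $c$. We need the following facts.

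\begin{enumerate}
\item[(F1)] If for some $\tau$ one of the numbers \eqref{eq:terms} is finite and exceeds all the others by at least $g$, then $\dtr(x,L_p)\ge g$. Indeed, replacing $x$ by $y$ changes a difference of two coordinates by at most $\dtr(x,y)$.
\item[(F2)] The maximizers of $\omega\mapsto p(\omega)-\sum_{i\in\omega}x_i$ are the bases of a matroid, and $x\in L_p$ if and only if this matroid has no loops \cite[Section 2]{Spe}.
\item[(F3)] Let $A$ be an $s\times e$ matrix over $\RR\cup\{-\infty\}$. Let $p_A(\omega)=\tdet A_\omega$ be the largest weight of a matching of the rows to the columns in $\omega$. If $p_A\not\equiv-\infty$, it is a tropical Pl\"ucker vector, and $L_{p_A}$ is called a \emph{Stiefel tropical linear space}. For real $A$, this space contains the tropical polytope spanned by the rows \cite{FR}.
\end{enumerate}

\subsection{Matroids}

Let $M$ be a matroid on $[e]$. We call $S$ \emph{open} in $M$ if its complement is a flat. Equivalently, no circuit meets $S$ in exactly one element.

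Suppose that $M$ is loopless of rank $s$. Taking $p=0$ on the bases and $p=-\infty$ elsewhere gives the \emph{Bergman fan} $L_M$. It consists of the points whose maximum over each circuit occurs twice, that is, the points whose upper level sets are all open \cite{AK}. In particular, $L_M$ contains every nonnegative combination of the indicator vectors of a chain of open sets.

We say that $M$ is \emph{of Stiefel type} if its bases are the maximizers of $p_A$ for some real matrix $A$. Suppose that $M$ is the transversal matroid of sets $V_1,\dots,V_s$, and let the $k$th row of $A$ be $0$ on $V_k$ and $-\infty$ elsewhere. Then $L_M=L_{p_A}$ is a Stiefel space. Replacing $-\infty$ by $-1$ shows that $M$ is of Stiefel type.

\begin{example}\label{ex:matroids}
We will use two families of loopless transversal matroids of rank $s$.

(a) For $T\subseteq[e]$ with $|T|\ge c+1$, let $M_T$ be presented by $|T|-c$ copies of $T$ and the singletons outside $T$. Its circuits are the subsets of $T$ of size $|T|-c+1$. Hence
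\[
S\text{ is not open in }M_T\iff 1\le|S\cap T|\le c.
\]
Its Bergman fan consists of the points whose maximum over $T$ occurs at least $c+1$ times.

(b) Let $s\ge2$, $1\le j\le c$ and $|F|=s+j-2$. Let $N_F$ be presented by $[e]$ and $s-1$ copies of $F$. A set is independent when it has at most $s$ elements, at most one of them outside $F$. Every $S\subseteq F$ with $|S|\ge j$ is open. Indeed, its complement has rank $|F\setminus S|+1\le s-1$, and adding any element of $S$ raises this rank.
\end{example}

\subsection{The unexplained proportion}

A \emph{sample} $X$ is a finite list of points of $\RR^e/\RR\one$, with repetitions allowed. For a set $Z$ put
\[
d_X(Z)=\sum_{x\in X}\dtr(x,Z),\qquad \Phi(X)=\min_z d_X(\{z\}).
\]
A minimizer $z$ is a \emph{tropical Fermat--Weber point} \cite{LY}. We consider three kinds of \emph{models} $Z$, indexed by $*\in\{\lin,\St,\poly\}$: tropical linear spaces of rank $s$, Stiefel tropical linear spaces of rank $s$, and tropical polytopes with $s$ vertices. Each kind is closed under translation.

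\begin{definition}
The \emph{worst unexplained proportion} is
\[
\rho_*=\rho_*(e,c)=\sup_{X:\,\Phi(X)>0}\ \inf_{Z\text{ of kind }*}\ \frac{d_X(Z)}{\Phi(X)}.
\]
\end{definition}

By (F3) we have $\rho_\lin\le\rho_\St\le\rho_\poly\le1$.

\begin{remark}
The proportion of variance in \cite{YZZ} is $r(Z)=V/(V+d_X(Z))$, where $V$ is the Fermat--Weber sum of the tropical projections of the data onto $Z$. The triangle inequality gives $\Phi(X)\le V+d_X(Z)$. The projection preserves the coordinatewise order and commutes with adding constants, so it does not increase distances, and $V\le\Phi(X)$. Writing $u=d_X(Z)/\Phi(X)$, we get
\[
\frac u{1+u}\le 1-r(Z)\le u.
\]
Thus a best-fit model always has $r(Z)\ge1-\rho_*$, and this guarantee is asymptotically sharp for $1-r(Z)$ whenever $\rho_*\to0$.
\end{remark}

\section{The unexplained proportion as a finite game}\label{sec:game}

To each kind of model we attach a finite class $\cC_*$ of families of subsets of $[e]$.
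\begin{itemize}
\item A member of $\cC_\lin$ is the family of open sets of a loopless matroid of rank $s$.
\item A member of $\cC_\St$ is such a family for a matroid of Stiefel type.
\item A member of $\cC_\poly$ is the family of all unions of subcollections of $V_1,\dots,V_s$, where the $V_k$ are nonempty sets covering $[e]$.
\end{itemize}
All of these families contain $\emptyset$ and $[e]$. In our game one player picks $\cF\in\cC_*$, the other picks $S\subseteq[e]$, and the first player pays $1$ if $S\notin\cF$.

\begin{theorem}\label{thm:game}
For each $*\in\{\lin,\St,\poly\}$,
\[
\rho_*=\min_\nu\ \max_{S\subseteq[e]}\ \PP_{\cF\sim\nu}(S\notin\cF)
=\max_w\ \min_{\cF\in\cC_*}\ \PP_{S\sim w}(S\notin\cF),
\]
where $\nu$ ranges over probability distributions on $\cC_*$ and $w$ over probability distributions on subsets of $[e]$.
\end{theorem}

For instance, $1-\rho_\lin$ is the largest $\gamma$ for which there is a random loopless matroid of rank $s$ in which each subset is a flat with probability at least $\gamma$. To prove the theorem, we first turn a strategy $\nu$ into a model.

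\begin{lemma}\label{lem:upper}
If $\PP_{\cF\sim\nu}(S\notin\cF)\le u$ for every $S$, then $\rho_*\le u$.
\end{lemma}

\begin{proof}
Translate the sample $X$ so that $0$ is a Fermat--Weber point. Given $x\in X$, sort its coordinates in decreasing order. Let $S_k$ be the set of the first $k$ positions, and let $\mu_k\ge0$ be the gap between the $k$th and $(k+1)$st values. Modulo $\RR\one$,
\begin{equation}\label{eq:layers}
x=\sum_{k=1}^{e-1}\mu_k\one_{S_k},\qquad \|x\|=\sum_{k=1}^{e-1}\mu_k.
\end{equation}
Put $x^\cF=\sum_{S_k\in\cF}\mu_k\one_{S_k}$. Then $\dtr(x,x^\cF)=\sum_{S_k\notin\cF}\mu_k$, whose expectation is at most $u\|x\|$. So some $\cF$ satisfies $\sum_{x\in X}\dtr(x,x^\cF)\le u\Phi(X)$. It remains to find one model containing all the points $x^\cF$.

If $\cF$ comes from a matroid $M$, then $L_M$ contains them. Suppose in addition that the bases of $M$ are the maximizers of $p_A$. For fixed $y$ and large $K$, the maximizers of $Kp_A(\omega)-\sum_{i\in\omega}y_i$ are the bases of $M$ of least $y$-weight. By (F2), the Stiefel space of $KA$ therefore contains any given finite subset of $L_M$ once $K$ is large.

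If $\cF$ comes from $V_1,\dots,V_s$, take the vertices $K\one_{V_k}$ with $K\ge\max_{x\in X}\|x\|$. Let $y=x^\cF$, so that $0\le y_i\le K$, and let $a_k=\min_{i\in V_k}y_i$. Each vector $(a_k-K)\one+K\one_{V_k}$ is at most $y$. For each $i$, the set $\{j:y_j\ge y_i\}$ belongs to $\cF$, so it contains some $V_k$ with $i\in V_k$. For this $k$ we have $a_k=y_i$. Hence $y$ is the maximum of these $s$ vectors, and it lies in the polytope.
\end{proof}

For the converse, we show that at most scales an arbitrary model does no better than a member of $\cC_*$.

\begin{lemma}\label{lem:scale}
Let $\delta\in(0,1)$ be sufficiently small in terms of $e$. To every model $Z$ of kind $*$ one can attach a set $\Lambda$ of at most $b=\max\{\binom es,se\}$ real numbers with the following property. If $\lambda>0$ and $\Lambda\cap(\delta\lambda,3\lambda)=\emptyset$, then some $\cF\in\cC_*$ satisfies
\begin{equation}\label{eq:far}
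\dtr(\lambda\one_S,Z)\ge(1-\delta)\lambda\qquad\text{for all }S\notin\cF.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Linear spaces.} Let $Z=L_p$ with $\max p=0$, and let $\Lambda$ be the set of finite values of $-p$. Put $\mathcal B=\{\omega:p(\omega)\ge-\delta\lambda\}$, so that $p\le-3\lambda$ outside $\mathcal B$. If $B,B'\in\mathcal B$, then both terms on the right of \eqref{eq:exchange} are at least $-2\delta\lambda$, so both exchanged sets lie in $\mathcal B$. Thus $\mathcal B$ is the set of bases of a matroid $M$.

We examine the numbers \eqref{eq:terms} at $x=\lambda\one_S$. If $M$ has a loop $i$, take $\tau=B+i$ with $B\in\mathcal B$. The $i$th number is at least $-\delta\lambda$ and the others are at most $-2\lambda$. By (F1), the inequality in \eqref{eq:far} holds for every $S$, and any $\cF$ will do.

Otherwise let $\cF$ be the family of open sets of $M$, and let $S\notin\cF$. Choose a circuit $C$ with $C\cap S=\{i\}$, extend $C-i$ to a basis $B$, and take $\tau=B+i$. The $i$th number is at least $(1-\delta)\lambda$. The numbers indexed by $C-i$ are at most $0$. For $j\in\tau\setminus C$ the set $\tau-j$ contains $C$, so the $j$th number is at most $-2\lambda$. Now (F1) gives \eqref{eq:far}.

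\emph{Stiefel spaces.} We must check that $M$ is of Stiefel type when $p=p_A$. Replacing infinite entries by very negative ones, we get a real matrix $A$ with $-\delta\lambda\le p_A\le0$ on $\mathcal B$ and $p_A\le-3\lambda$ outside $\mathcal B$. Cover $\RR^{s\times e}$ by finitely many closed polyhedral cones on which all maximal tropical minors are linear. For each cone and each nonempty family $\mathcal B'$ of $s$-sets, consider the linear program of minimizing $\eta$ over $A'$ in the cone, subject to
\[
-\eta\le p_{A'}\le0\ \text{ on }\mathcal B',\qquad p_{A'}\le-3\ \text{ outside }\mathcal B'.
\]
There are finitely many such programs, and each feasible one attains a nonnegative minimum. Take $\delta$ smaller than all the positive minima. The pair $(A/\lambda,\delta)$ is feasible for a program with $\mathcal B'=\mathcal B$, so that program has minimum $0$. An optimal $A'$ shows that $M$ is of Stiefel type.

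\emph{Polytopes.} Normalize each vertex $v^{(k)}$ to have largest coordinate $0$. Let $\Lambda$ consist of the numbers $-v^{(k)}_i$, and put $V_k=\{i:v^{(k)}_i\ge-\delta\lambda\}\ne\emptyset$. Suppose that $\dtr(\lambda\one_S,Z)<(1-\delta)\lambda$; if no such $S$ exists, any $\cF$ will do. Then there are $D<(1-\delta)\lambda$ and $y=\max_k(a_k\one+v^{(k)})$ with
\[
\lambda\one_S-D\one\le y\le\lambda\one_S.
\]
In particular, every $a_k$ is at most $\lambda$. Given $i$, choose $k$ with $y_i=a_k+v^{(k)}_i$. Then $v^{(k)}_i\ge-D-\lambda>-3\lambda$, so $i\in V_k$. Hence the $V_k$ cover $[e]$ and define a family $\cF\in\cC_\poly$. If moreover $i\in S$, then $a_k\ge y_i>\delta\lambda$. Thus $y_j>0$ for all $j\in V_k$, which forces $V_k\subseteq S$. Therefore $S\in\cF$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $w$ be a distribution with rational weights on the proper nonempty subsets of $[e]$. Suppose that $\PP_{S\sim w}(S\notin\cF)\ge u$ for every $\cF\in\cC_*$. For each $\varepsilon>0$ there is a sample $X$ with $\Phi(X)>0$ such that every model $Z$ of kind $*$ satisfies
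\[
d_X(Z)\ge(1-\varepsilon)\,u\,\Phi(X).
\]
The points of $X$ are positive multiples of vectors $\one_S$ with $w(S)>0$.
\end{lemma}

\begin{proof}
Take $\delta$ as in Lemma \ref{lem:scale}, and integers $K\ge3/\delta$ and $N>b$. For $\ell=1,\dots,N$, include the point $K^\ell\one_S$ exactly $Qw(S)/K^\ell$ times, where $Q$ is chosen to make these numbers integers. Then $0<\Phi(X)\le d_X(\{0\})=QN$.

Fix $Z$. The intervals $(\delta K^\ell,3K^\ell)$ are disjoint, so at least $N-b$ of them avoid $\Lambda$. By \eqref{eq:far}, each such $\ell$ contributes at least $Q(1-\delta)u$ to $d_X(Z)$. Hence
\[
d_X(Z)\ge(1-b/N)(1-\delta)\,u\,\Phi(X).
\]
Take $\delta$ small and $N$ large.
\end{proof}

The two expressions in Theorem \ref{thm:game} agree by the minimax theorem. An optimal $w$ can be chosen rational, since it solves a linear program with integer data, and it need not use $\emptyset$ or $[e]$. Theorem \ref{thm:game} now follows from Lemmas \ref{lem:upper} and \ref{lem:lower}.

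\begin{example}
For $c=1$ every loopless matroid has a single circuit $T$ and equals $M_T$. The payoff is $1$ exactly when $|S\cap T|=1$. Let $e=4$, and choose sets uniformly given their sizes. Taking $|T|=2$ or $4$ with probabilities $\frac67,\frac17$ gives payoffs $\frac47,\frac47,\frac37$ against $|S|=1,2,3$. Taking $|S|=1$ or $2$ with probabilities $\frac47,\frac37$ gives payoffs $\frac47,\frac9{14},\frac47$ against $|T|=2,3,4$. So every sample in $\RR^4/\RR\one$ has a tropical plane with residual at most $\frac47\Phi(X)$, and $\frac47$ cannot be lowered.
\end{example}

\section{Guarantees for Stiefel tropical linear spaces}\label{sec:linear}

By Theorem \ref{thm:game}, we can bound $\rho_\St$ from above with a random transversal matroid, and $\rho_\lin$ from below with a random set.

For the lower bounds, fix a loopless matroid $M$ of rank $s$, and let $\rk$ be the rank function of the \emph{dual} matroid. Thus $\rk([e])=c$. Call $i\in S$ \emph{essential} in $S$ if $\rk(S-i)<\rk(S)$. Complements of flats of $M$ are exactly the unions of circuits of the dual. So $S$ is open in $M$ if and only if it has no essential element.

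\subsection{Small codimension}

Our first result determines $1/\rho_\St$ to within an additive error of $1$, for all $e$ and $c$.

\begin{theorem}\label{thm:harmonic}
We have
\[
\frac{H_c}{H_{e-1}}\le\rho_\lin\le\rho_\St\le\frac{H_c}{H_e-H_c}.
\]
\end{theorem}

\begin{proof}
Order $[e]$ uniformly at random, and let $T_t$ be the set of the first $t$ elements. Given $T_t$, the element in position $t$ is uniformly distributed in $T_t$.

For the upper bound, fix $S$. The probability that position $t$ holds the $j$th element of $S$ to appear is $\frac jt\,\PP(|S\cap T_t|=j)$. For fixed $j$ these events are disjoint, so
\[
\sum_{t=1}^e\frac1t\,\PP(1\le|S\cap T_t|\le c)\le\sum_{j=1}^c\frac1j=H_c.
\]
Independently choose $t\in\{c+1,\dots,e\}$ with probability proportional to $1/t$. By Example \ref{ex:matroids}(a), the set $S$ fails to be open in $M_{T_t}$ with probability at most $H_c/(H_e-H_c)$.

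For the lower bound, put $J_t=1/\rk(T_t)$ if $\rk(T_t)>\rk(T_{t-1})$, and $J_t=0$ otherwise. The rank climbs from $0$ to $c$ in unit steps, so $\sum_tJ_t=H_c$. It rises at time $t$ exactly when the $t$th element is essential in $T_t$. An open set has no essential elements, and any set $T$ has at most $\rk(T)$ of them. Conditioning on $T_t$ gives $\EE J_t\le\frac1t\PP(T_t\text{ is not open})$. Since $[e]$ is open,
\[
H_c\le\sum_{t=1}^{e-1}\frac1t\,\PP(T_t\text{ is not open}).
\]
Now take $S=T_t$, with $t\in\{1,\dots,e-1\}$ chosen with probability proportional to $1/t$.
\end{proof}

In particular, a best-fit tropical hyperplane can leave a proportion $(1+o(1))/\ln e$ unexplained, and never more.

\subsection{Intermediate codimension}

If $\ln c/\ln e\to\alpha\in(0,1)$, the bounds of Theorem \ref{thm:harmonic} tend to $\alpha$ and $\alpha/(1-\alpha)$. The true answer is a step function lying between them.

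\begin{theorem}\label{thm:staircase}
Fix an integer $q\ge1$. If $c^q\ll e\ll c^{q+1}$, then $\rho_\lin$ and $\rho_\St$ both tend to $1/q$. In particular, if $e\to\infty$ and $\ln c/\ln e\to\alpha\in(0,1)$ with $1/\alpha\notin\mathbb Z$, then both tend to $1/\lfloor1/\alpha\rfloor$.
\end{theorem}

We prove the two inequalities separately, with explicit error terms.

\begin{lemma}\label{lem:stair-upper}
For every integer $q\ge2$ we have $\rho_\St\le\frac1q+4\,(c^q/e)^{1/(q-1)}$.
\end{lemma}

\begin{proof}
Put $h=\lfloor(e/(c+1))^{1/(q-1)}\rfloor$. Then $h\ge1$ and $h\ge\frac14(e/c)^{1/(q-1)}$. Choose a uniformly random chain $T_1\subseteq\dots\subseteq T_q\subseteq[e]$ with $|T_j|=(c+1)h^{j-1}$, and use $M_{T_j}$ for a uniformly random $j$.

Fix $S$, and let $A_j$ be the event $1\le|S\cap T_j|\le c$. Since $|S\cap T_j|$ is nondecreasing in $j$, the indices for which $A_j$ occurs form an interval. Hence
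\[
\sum_{j=1}^q\PP(A_j)\le1+\sum_{j=1}^{q-1}\PP(A_j\cap A_{j+1}).
\]
Given $T_{j+1}$, each of its elements lies in $T_j$ with probability $1/h$. So $\PP(A_j\cap A_{j+1})\le c/h$, and $S$ fails to be open with probability at most $1/q+c/h$.
\end{proof}

The reverse inequality rests on the fact that a random set is unlikely to be open unless it spans most of the dual matroid. Let $n(S)$ be the number of $i$ with $\rk(S+i)>\rk(S)$.

\begin{lemma}\label{lem:inject}
Let $S$ contain each element independently with probability $\pi\in(0,1)$. Then
\[
\EE\bigl[n(S)\,1_{\{S\text{ open}\}}\bigr]\le\frac{1-\pi}\pi.
\]
\end{lemma}

\begin{proof}
Consider the pairs $(S,i)$ with $S$ open and $\rk(S+i)>\rk(S)$. Every element of $S$ lies in a circuit of the dual contained in $S$, so $i$ is the only essential element of $S+i$. Thus the map $(S,i)\mapsto S+i$ is injective. The probability of $S+i$ is $\pi/(1-\pi)$ times that of $S$, and the probabilities of the images sum to at most $1$.
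\end{proof}

\begin{lemma}\label{lem:stair-lower}
For every integer $q\ge1$ we have $\rho_\lin\ge\frac1q-2\,(e/c^{q+1})^{1/(q+1)}$.
\end{lemma}

\begin{proof}
Define $\theta\in(0,1)$ by $e\,\theta^{q+1}=1$. Starting from $S_0=[e]$, form $S_j$ by keeping each element of $S_{j-1}$ independently with probability $\theta$, for $j=1,\dots,q$. Then $S_j$ contains each element independently with probability $\theta^j$. Given $S_j$, an element outside it belongs to $S_{j-1}$ with probability $(\theta^{j-1}-\theta^j)/(1-\theta^j)$.

The difference $\rk(S_{j-1})-\rk(S_j)$ is at most the number of $i\in S_{j-1}$ with $\rk(S_j+i)>\rk(S_j)$. Lemma \ref{lem:inject} therefore gives
\[
\EE\bigl[(\rk(S_{j-1})-\rk(S_j))\,1_{\{S_j\text{ open}\}}\bigr]
\le\frac{\theta^{j-1}-\theta^j}{1-\theta^j}\cdot\frac{1-\theta^j}{\theta^j}\le\frac1\theta.
\]
Also $\EE\rk(S_q)\le e\,\theta^q=1/\theta$. Let $O$ be the event that $S_1,\dots,S_q$ are all open. All terms in the identity
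\[
c=\rk(S_q)+\sum_{j=1}^q\bigl(\rk(S_{j-1})-\rk(S_j)\bigr)
\]
are nonnegative. Multiplying by $1_O$ and taking expectations, we obtain $c\,\PP(O)\le(q+1)/\theta$.

Now take $S=S_j$ for a uniformly random $j\in\{1,\dots,q\}$. Its distribution does not depend on $M$, and
\[
\PP(S\text{ is not open})\ge\frac{1-\PP(O)}q\ge\frac1q-\frac2{c\theta}.\qedhere
\]
\end{proof}

Lemmas \ref{lem:stair-upper} and \ref{lem:stair-lower}, with the trivial bound $\rho_\St\le1$ when $q=1$, prove Theorem \ref{thm:staircase}.

\subsection{Large codimension}

Once $c\gg\sqrt e$, the guaranteed explained proportion tends to zero. We now find the rate. Put
\[
\beta_k=\binom{s+k-1}k\Big/\binom ek,\qquad \beta=\beta_{\lceil c/2\rceil},\qquad \kappa=\frac{c^2}e.
\]
Since $\beta_{k+1}/\beta_k=(s+k)/(e-k)$, the number $\beta$ is the least of $\beta_0,\dots,\beta_c$.

\begin{theorem}\label{thm:large}
For $s\ge2$ we have
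\[
\frac{\beta}{81(1+\kappa)^2}\le1-\rho_\St\le1-\rho_\lin\le\beta\le\exp(-\kappa/4).
\]
In particular, $\ln(1-\rho_\St)\sim\ln(1-\rho_\lin)\sim\ln\beta$ whenever $c\gg\sqrt e$.
\end{theorem}

We use a standard deletion--contraction count.

\begin{lemma}\label{lem:count}
For $k\ge1$, a matroid of rank at most $s$, possibly with loops, has at most $\binom{s+k-1}k$ open sets of size $k$.
\end{lemma}

\begin{proof}
We induct on the size of the ground set. If every element is a loop, only $\emptyset$ is open. Otherwise pick a non-loop $i$. An open set avoiding $i$ is open in the contraction by $i$, which has rank at most $s-1$. If an open set $S$ contains $i$, then $S-i$ is open in the deletion of $i$. So the count is at most $\binom{s+k-2}k+\binom{s+k-2}{k-1}=\binom{s+k-1}k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Let $k=\lceil c/2\rceil$. By Lemma \ref{lem:count}, a uniformly random $k$-set is open with probability at most $\beta$. Thus $1-\rho_\lin\le\beta$. Moreover,
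\begin{equation}\label{eq:beta}
\beta=\prod_{i=0}^{k-1}\Bigl(1-\frac{c-k+1}{e-i}\Bigr)\le\exp\Bigl(-\frac{k(c-k+1)}e\Bigr)\le\exp(-\kappa/4).
\end{equation}

For the first inequality, fix an integer $g\ge1$. We choose uniformly among $\lceil c/g\rceil+1$ options. One option is $M_{[e]}$. The others are indexed by $j\in\{1,1+g,1+2g,\dots\}$ with $j\le c$, and option $j$ is $N_F$ for a uniformly random $F$ of size $s+j-2$.

Sets with more than $c$ elements are open in $M_{[e]}$. If $|S|=k$ with $1\le k\le c$, consider the option $j$ with $k-g<j\le k$. By Example \ref{ex:matroids}(b), it makes $S$ open with probability at least
\[
\PP(S\subseteq F)=\binom{s+j-2}k\Big/\binom ek=\beta_k\prod_{n=s+j-1}^{s+k-1}\Bigl(1-\frac kn\Bigr).
\]

If $c>e/3$, take $g=1$. The product is $(s-1)/(s+k-1)\ge1/e$, and there are at most $e$ options. Since $e<9\kappa$, we get $1-\rho_\St\ge\beta/e^2\ge\beta/(81\kappa^2)$.

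If $c\le e/3$, take $g=\lfloor s/c\rfloor\ge e/(3c)$. The product has at most $g$ factors and $c/s\le\frac12$, so it is at least $(1-c/s)^{s/c}\ge\frac14$. There are at most $3\kappa+2$ options, so $1-\rho_\St\ge\beta/(12\kappa+8)$.

The last assertion follows because $\ln(1+\kappa)=o(\kappa)$ as $\kappa\to\infty$.
\end{proof}

By \eqref{eq:beta}, we have $\ln\beta\sim-c^2/(4e)$ when $\sqrt e\ll c\ll e$. For fixed $s$, Stirling's formula gives $\beta=2^{-e+O(\log e)}$. These are the entries stated in the introduction. Combining Theorem \ref{thm:large} with \eqref{eq:beta}, we also see that, as $e\to\infty$, \emph{the guaranteed explained proportion stays bounded away from zero if and only if $c=O(\sqrt e)$.}

\subsection{Nested components}

Classical principal subspaces form a flag, and \cite{YZZ} asks whether tropical best-fit spaces can be chosen to do the same. For worst-case guarantees, nesting costs at most a constant factor.

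\begin{theorem}\label{thm:flag}
Let $z$ be a Fermat--Weber point of a sample $X$. There are Stiefel tropical linear spaces $\{z\}=L_{e-1}\subseteq L_{e-2}\subseteq\dots\subseteq L_1$, with $L_c$ of codimension $c$, such that for all $c$ simultaneously
\[
d_X(L_c)\le\frac{4\ln(4c)}{\ln e}\,\Phi(X)\le16\,\rho_\lin(e,c)\,\Phi(X).
\]
Given $z$, they can be found with a number of arithmetic operations polynomial in $e$ and $|X|$.
\end{theorem}

\begin{proof}
Assume that $z=0$ and $\Phi=\Phi(X)>0$. For nonempty $T\subseteq[e]$ put
\[
\psi(T)=\sum_{x\in X}\Bigl(\max_{i\in T}x_i-\min_{i\in[e]}x_i\Bigr)-a\ln|T|,\qquad a=\frac{2\Phi}{\ln e}.
\]
Then $\psi([e])=-\Phi$. The sum is nonnegative, so $\psi(T)\le-\Phi$ forces $|T|\ge\sqrt e$.

For $c\le|T|/2$, let $g_c(T)$ be the sum over $x\in X$ of the difference between the largest and the $(c+1)$st largest coordinates of $x$ in $T$. Let $T'$ be a uniformly random subset of $T$ of size $\lfloor|T|/(2c)\rfloor\ge|T|/(4c)$. It avoids any $c$ given positions with probability at least $\frac12$. Hence
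\[
\EE\,\psi(T')\le\psi(T)-\tfrac12g_c(T)+a\ln(4c).
\]

Start with $T=[e]$. As long as some $c\le|T|/2$ has $g_c(T)>2a\ln(4c)$, replace $T$ by such a subset $T'$ with $\psi(T')<\psi(T)$. We can find $T'$ one element at a time by conditional expectations, which are computed from the sorted coordinates using binomial coefficients. Each replacement at least halves $T$. The process ends with $|T|\ge\sqrt e$ and $g_c(T)\le2a\ln(4c)$ for all $c\le|T|/2$.

List $[e]$ with the elements of $T$ first. Let $L_c$ be the set of points whose maximum over the first $\max\{|T|,c+1\}$ positions occurs at least $c+1$ times. These sets are nested, and they are Stiefel spaces by Example \ref{ex:matroids}(a).

If $c\le|T|/2$, lowering the top $c$ coordinates in $T$ to the next value moves a point into $L_c$. So $d_X(L_c)\le g_c(T)$, as required. If $c>|T|/2$, then $4\ln(4c)>\ln e$, and $d_X(L_c)\le\Phi$ because $0\in L_c$. Finally, $\ln(4c)\le2H_c$ and $H_{e-1}\le2\ln e$, so the second inequality follows from Theorem \ref{thm:harmonic}.
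\end{proof}

\section{Guarantees for tropical polytopes}\label{sec:poly}

In the experiments of \cite{YZZ}, the two versions of tropical PCA gave similar residuals. Their guarantees are far apart. A polytope with $e-1$ vertices may explain only about half of the Fermat--Weber sum, and each further vertex removed halves the guarantee again.

\begin{theorem}\label{thm:poly}
We have
\[
2^{-c}\,\frac{s-1}{e-1}\le1-\rho_\poly\le2^{-c}\,\frac{e+1}{s+1}.
\]
\end{theorem}

\begin{proof}
For the first inequality we use random contraction, in the manner of Karger \cite{Ka}. Start with the partition of $[e]$ into singletons, and merge a uniformly random pair of blocks $c$ times. Let $V_1,\dots,V_s$ be the final blocks. If $S$ is a union of $a$ out of $n$ current blocks, it remains a union after the next merge with probability
\[
1-\frac{2a(n-a)}{n(n-1)}\ge\frac{n-2}{2(n-1)}.
\]
The product of these bounds over $n=s+1,\dots,e$ is $2^{-c}(s-1)/(e-1)$. Now apply Theorem \ref{thm:game}.

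For the second inequality, put $W_n=\binom n{\lfloor n/2\rfloor}$, and let $S$ be a uniformly random set of size $\lfloor e/2\rfloor$. Fix $V_1,\dots,V_s$. The map $S\mapsto\{k:V_k\subseteq S\}$ sends distinct unions of equal size to incomparable subsets of $[s]$. By Sperner's theorem \cite{Sp}, an antichain of subsets of $[s]$ has at most $W_s$ members. So $S$ is a union with probability at most $W_s/W_e$. The ratio $W_{n-1}/W_n$ is $\frac12$ for even $n$ and $\frac{n+1}{2n}$ for odd $n$. Therefore
\[
1-\rho_\poly\le\frac{W_s}{W_e}\le\prod_{n=s+1}^e\frac{n+1}{2n}=2^{-c}\,\frac{e+1}{s+1}.\qedhere
\]
\end{proof}

Thus, if $c\to\infty$ and $\ln c\ll\ln e$, Stiefel spaces explain almost everything in every sample, while there are samples in which polytopes explain almost nothing.

\section{Samples of equidistant trees}\label{sec:trees}

Let $m\ge3$ and $e=\binom m2$. An equidistant tree with $m$ leaves is recorded by its vector of leaf-to-leaf distances. These vectors are the ultrametrics, and they form a tropical linear space $\mathcal U_m$ of rank $m-1$ \cite{AK}. Let $\gamma_*(m,s)$ be the guaranteed explained proportion for tree data. That is, $1-\gamma_*$ is defined like $\rho_*$, with samples restricted to $\mathcal U_m$. Let $B_m$ be the number of partitions of $[m]$, so that $B_m=m^{(1+o(1))m}$.

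\begin{theorem}\label{thm:trees}
For $2\le s<e$ we have
\[
m^{-3m}\le\gamma_\poly\le\gamma_\St\le\gamma_\lin\le\frac{(3e/s)^s}{B_m-2}
\qquad\text{and}\qquad
\gamma_\poly\le\frac{2^s}{B_m-2}.
\]
\end{theorem}

\begin{proof}
For a partition of $[m]$, let $S$ be the set of pairs lying in different blocks. Every positive multiple of $\one_S$ lies in $\mathcal U_m$. Let $w$ be uniform on the $B_m-2$ proper nonempty sets obtained in this way. A member of $\cC_\poly$ contains at most $2^s$ sets. A member of $\cC_\lin$ contains at most $\sum_{i\le s}\binom ei\le(3e/s)^s$ sets, since each flat is the closure of at most $s$ elements. Both upper bounds now follow from Lemma \ref{lem:lower}.

For the lower bound, let $z$ be a Fermat--Weber point of a sample $X$ in $\mathcal U_m$. We count the possible upper level sets of $x-z$ for $x\in\mathcal U_m$. For each $x$ there is a rooted binary tree on $[m]$ such that $x_{ij}$ depends only on the last common ancestor of $i$ and $j$. There are at most $(2m)^m$ such trees. Among the pairs with a given ancestor, a level set selects those with $z_{ij}$ below some threshold, which leaves at most $e+1$ choices. So there are at most $(2m)^m(e+1)^{m-1}\le m^{3m}$ level sets.

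Decompose each $x-z$ as in \eqref{eq:layers}. Over the whole sample the coefficients sum to $\Phi(X)$, so some set $S$ receives total coefficient at least $m^{-3m}\Phi(X)$. The tropical polytope with vertices $z$ and $z+K\one_S$ contains $z+\mu\one_S$ for $0\le\mu\le K$. For large $K$ its residual is therefore at most $(1-m^{-3m})\Phi(X)$.
\end{proof}

For fixed $\alpha<1$ and $2\le s\le\alpha m$, the upper bound on $\gamma_\lin$ is at most $m^{-(1-\alpha-o(1))m}$. In this range all three guarantees are $\exp(-\Theta(m\log m))$, although the linear space $\mathcal U_m$ of rank $m-1$ fits every sample exactly. A polytope needs at least $(1-o(1))\,m\log_2m$ vertices to guarantee any fixed positive proportion.

\begin{example}
The larger data sets in \cite{YZZ} have $m=8$ and are fitted with $s=3$. Since $B_8=4140$, there are samples of trees with eight leaves for which every tropical triangle has residual above $99.8\%$ of the Fermat--Weber sum.
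\end{example}

\section{Discussion}\label{sec:discussion}

The closest earlier results evaluate the residual for particular data or for a different loss. Yoshida, Zhang and Zhang \cite{YZZ} identify the residual of a best-fit hyperplane for exactly $e$ points with a tropical volume. Akian, Gaubert, Qi and Saadi \cite{AGQS} treat hyperplanes for any number of points, with the largest distance in place of the sum, and identify the optimum with an inner radius. Miura and Yoshida \cite{MY} study best-fit Stiefel spaces for Gaussian mixtures as the variances tend to zero. Page, Yoshida and Zhang \cite{PYZ} examine the proportion of variance of tropical polytopes experimentally. Our results concern all samples and all codimensions.

Several of our tools have precedents elsewhere. Sampling at all densities in order to meet an unknown set exactly once underlies the isolation method of \cite{VV} and the logarithmic bounds for unique coverage in \cite{DFHS}. There the aim is to make such intersections likely, whereas in Theorem \ref{thm:harmonic} it is to make them rare. Recovering the rank from the essential elements of random subsets is the idea behind the area theorem for erasure codes \cite{AKtB}.

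Some questions remain open. When $e/c^q$ tends to a positive constant for an integer $q\ge2$, Lemmas \ref{lem:stair-upper} and \ref{lem:stair-lower} place the limit points of $\rho_\St$ in $[1/q,1/(q-1)]$, but we have not determined the shape of the transition. We do not know whether $\rho_\lin=\rho_\St$ for all $e$ and $c$. Theorem \ref{thm:flag} compares one flag with the worst-case bounds, so it does not decide whether the best-fit models of a given sample can be nested; see \cite[Conjecture 3.6]{PYZ}. Finally, the samples in Lemma \ref{lem:lower} are large and spread over many scales. It would be useful to know how the guarantees improve when the sample size is polynomial in $e$.

\begin{thebibliography}{99}

\bibitem{AGQS} M.~Akian, S.~Gaubert, Y.~Qi and O.~Saadi. Tropical linear regression and mean payoff games: or, how to measure the distance to equilibria. arXiv:2106.01930.

\bibitem{AK} F.~Ardila and C.~Klivans. The Bergman complex of a matroid and phylogenetic trees. \emph{J. Combin. Theory Ser. B} 96 (2006), 38--49.

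\bibitem{AKtB} A.~Ashikhmin, G.~Kramer and S.~ten Brink. Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inform. Theory} 50 (2004), 2657--2673.

\bibitem{DFHS} E.~Demaine, U.~Feige, M.~Hajiaghayi and M.~Salavatipour. Combination can be hard: approximability of the unique coverage problem. \emph{SIAM J. Comput.} 38 (2008), 1464--1483.

\bibitem{DW} A.~Dress and W.~Wenzel. Valuated matroids. \emph{Adv. Math.} 93 (1992), 214--250.

\bibitem{FR} A.~Fink and F.~Rinc\'on. Stiefel tropical linear spaces. \emph{J. Combin. Theory Ser. A} 135 (2015), 291--331.

\bibitem{Ka} D.~Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. \emph{Proc. 4th ACM--SIAM Symposium on Discrete Algorithms} (1993), 21--30.

\bibitem{LY} B.~Lin and R.~Yoshida. Tropical Fermat--Weber points. arXiv:1604.04674.

\bibitem{MS} D.~Maclagan and B.~Sturmfels. \emph{Introduction to Tropical Geometry}. American Mathematical Society, 2015.

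\bibitem{MY} K.~Miura and R.~Yoshida. Pl\"ucker coordinates of the best-fit Stiefel tropical linear space to a mixture of Gaussian distributions. arXiv:2112.11893.

\bibitem{Ox} J.~Oxley. \emph{Matroid Theory}, second edition. Oxford University Press, 2011.

\bibitem{PYZ} R.~Page, R.~Yoshida and L.~Zhang. Tropical principal component analysis on the space of ultrametrics. arXiv:1911.10675.

\bibitem{Sp} E.~Sperner. Ein Satz \"uber Untermengen einer endlichen Menge. \emph{Math. Z.} 27 (1928), 544--548.

\bibitem{Spe} D.~Speyer. Tropical linear spaces. \emph{SIAM J. Discrete Math.} 22 (2008), 1527--1558.

\bibitem{VV} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47 (1986), 85--93.

\bibitem{YZZ} R.~Yoshida, L.~Zhang and X.~Zhang. Tropical principal component analysis and its application to phylogenetics. \emph{Bull. Math. Biol.} 81 (2019), 568--597. arXiv:1710.02682.

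\end{thebibliography}

\end{document}
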